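\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\vx}{\bm{x}}
\newcommand{\xs}{\bm{x}^\star}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vd}{\bm{d}}
\newcommand{\va}{\bm{a}}
\newcommand{\one}{\bm{1}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Sph}{\mathcal{S}}

\begin{document}

\title{On Glauber Dynamics for Compressed Sensing of Binary Signals:\\ Fast Mixing Down to the Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoders for unsourced random access must recover a vector $\xs\in\{0,1\}^M$ with about $k$ ones from $n$ measurements $\vy=A\xs+\sigma\vz$. Romanov and Ordentlich proposed to take $A$ from Gallager's LDPC ensemble, with degrees $\nu$ and $s$, and to sample the posterior by Glauber dynamics. They proved mixing in $O(M\log M)$ steps when $4\sigma^2>\nu(s-1)$, where the noise is too strong for recovery. For $k=M^{\alpha}$ with $0<\alpha<1$ and typical measurements, we prove the same mixing time at every signal-to-noise ratio that exceeds the information-theoretic recovery threshold by a fixed factor. This requires only $\nu=O(\log M)$ and $n=O(k\log(M/k))$, and holds from every initial state. With $n=O(k\log^3M)$, no condition on the noise is needed. Conversely, mixing is exponentially slow above the threshold when $n\le ck\log(M/k)$, and fast mixing at all noise levels requires roughly $k\log^{3/2}M$ measurements.
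\end{abstract}

\section{Introduction}

In massive machine-type communication, a few devices out of a very large population are active at any time, and each must deliver a short message with little energy. In the unsourced random access model of Polyanskiy~\cite{Pol}, all devices share one codebook and the receiver only lists the messages that were sent. If the codewords are the columns of an $n\times M$ matrix $A$, the receiver observes $\vy=A\xs+\sigma\vz$, where $\xs$ is a binary vector with about $k$ ones and $\vz$ is Gaussian noise. Compressed sensing of binary signals is therefore a central step in practical schemes for this channel~\cite{ACN,FJC}.

Romanov and Ordentlich~\cite{RO} took $A$ to be the parity check matrix of a low-density parity-check (LDPC) code, with $\nu$ ones in each column and $s$ in each row, and decoded by running Glauber dynamics on the posterior. Their main theoretical result~\cite[Lemma 2]{RO} is that this chain mixes in $O(M\log M)$ steps, for every $\vy$, if
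\begin{equation}\label{eq:RO}
4\sigma^2>\nu(s-1).
\end{equation}
They point out that no estimator is useful at such noise levels. They also note that the condition does not involve $k$, although in their experiments the chain succeeds for moderate $k$ and gets stuck for large $k$. An analysis that accounts for these points is left there as an open problem.

The posterior is an Ising model, and much stronger criteria than path coupling are now available for such models~\cite{EKZ,CCCYZ,MS,GSZ}. In particular, Guo, Spielman and Zhang~\cite{GSZ} obtain a spectral gap whenever the entrywise hyperbolic tangent of the interaction matrix has largest eigenvalue below one. To first order in the interactions, this replaces \eqref{eq:RO} by $4\sigma^2>\nu$. Recovery, however, requires $\sigma^2=O(\nu/\log(M/k))$, and we show in Section~\ref{sec:slow} that no criterion that is uniform in the external field can cover the recovery regime. The low-temperature results of~\cite{BER,PS} do use the field, but need it to be strong at every site. Near the recovery threshold it is weak at polynomially many sites.

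The closest results in statistics concern sparse regression with dense designs. Yang, Wainwright and Jordan~\cite{YWJ} prove polynomial mixing of a Metropolis chain when the signal is very strong or very weak. For binary signals, Gaussian matrices and high signal-to-noise ratio, Gamarnik and Zadik~\cite{GZ} show that local search succeeds with $O(k\log M)$ measurements and identify a barrier below that order. In the same setting, Chen, Sheehan and Zadik~\cite{CSZ} show that a Metropolis chain on $k$-subsets samples the posterior in polynomial time with $O(k\log(M/k))$ measurements, and they prove lower bounds as well. For arbitrary noise, Kumar \emph{et al.}~\cite{KSTZ} give a polynomial-time sampler for the Gaussian spike-and-slab model with order $k^{3/2}\log^2M+k\log^3M$ Gaussian measurements. None of these works analyzes the matrices and the chain of~\cite{RO}.

In this paper we analyze the scheme of~\cite{RO}, unchanged, when $k$ is a power of $M$ and $\vy$ is drawn from the model. The results are as follows.
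\begin{itemize}
\item \textbf{Fast mixing down to the recovery threshold.} Recovery is impossible when $\nu/\sigma^2\le(2-\delta)\log(M/k)$. When $\nu/\sigma^2\ge(2+\delta)\log(M/k)$, we show that $O_\delta(k\log(M/k))$ measurements suffice for the chain to mix in $O(M\log M)$ steps and to attain a vanishing bit error rate (Theorem~\ref{thm:main}).
\item \textbf{No condition on the noise.} At high noise, the degree $s$ in \eqref{eq:RO} can essentially be replaced by $sk/M$ (Theorem~\ref{thm:high}). With $O(k\log^3M)$ measurements the two results overlap, and the chain mixes in $O(M\log M)$ steps at every noise level (Corollary~\ref{cor:all}).
\item \textbf{Slow mixing for large $k$.} The order $k\log(M/k)$ is optimal for this chain. It does not suffice for all noise levels: below roughly $k\log^{3/2}M$ measurements, mixing is exponentially slow at a noise level close to the threshold (Theorem~\ref{thm:slow}).
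\end{itemize}

Section~\ref{sec:fast} sets up the model and states the fast mixing results. Section~\ref{sec:slow} gives the converse, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the appendix.

\section{Fast Mixing for Compressed Sensing of Binary Signals}\label{sec:fast}

The measurements are
\begin{equation}\label{eq:model}
\vy=A\xs+\sigma\vz,\qquad x^\star_1,\dots,x^\star_M\overset{i.i.d.}{\sim}\mathrm{Bernoulli}(\rho),\qquad \vz\sim\mathcal N(0,I_n),
\end{equation}
where $\rho=k/M$ and $A,\xs,\vz$ are independent. The matrix $A\in\{0,1\}^{n\times M}$ has columns $\va_i$ of weight $\nu$ and rows of weight $s$, so $\nu M=sn$. We write $S^\star$ for the support of $\xs$, use natural logarithms, and set
\[
\beta=\frac1{\sigma^2},\qquad \gamma=\frac{\nu}{\sigma^2},\qquad L=\log\frac{1-\rho}{\rho}.
\]
The energy per bit of~\cite{RO} is $E_b/N_0=\gamma/(2\log_2M)$. The bit error rate of an estimator is $\BER(\widehat\vx)=\frac1k\sum_i\Pr(\widehat x_i\ne x_i^\star)$, computed for fixed $A$. The posterior is
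\[
\mu(\vx)\propto e^{-H(\vx)},\qquad H(\vx)=\frac\beta2\|\vy-A\vx\|^2+L\|\vx\|_1,\qquad \vx\in\{0,1\}^M.
\]

It is convenient to expand $H$ around the signal. Let $G=A^\top A-\nu I$, a nonnegative matrix with zero diagonal and row sums $\nu(s-1)$. For sets, put $G(T,U)=\sum_{i\in T,j\in U}G_{ij}$. Given $\vx$, let $\vd=\vx-\xs$ and let $D$ be the support of $\vd$, the set of \emph{errors}. Then
\begin{equation}\label{eq:expand}
H(\vx)-H(\xs)=\sum_{i\in D}m_i+\frac\beta2\vd^\top G\vd,\qquad
m_i=\frac\gamma2+(1-2x_i^\star)\bigl(L-\beta\langle\va_i,\vy-A\xs\rangle\bigr).
\end{equation}
We call $m_i$ the \emph{margin} of coordinate $i$. Identity \eqref{eq:expand} is algebraic, and holds with any binary vector in place of $\xs$.

Except in Lemma~\ref{lem:descent} and Theorem~\ref{thm:high}, which are not asymptotic, we fix $\alpha\in(0,1)$ and assume
\begin{equation}\label{eq:regime}
M\to\infty,\qquad k=M^{\alpha+o(1)},\qquad \nu=M^{o(1)},\qquad k\le n\le M.
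\end{equation}
Thus $L\sim\log(M/k)\sim(1-\alpha)\log M$. The noise level may depend on $M$ arbitrarily. ``With high probability'' (w.h.p.) means with probability tending to one over $(A,\xs,\vz)$.

The value $\gamma=2L$ is the recovery threshold. Indeed, even if all the other coordinates are revealed, the optimal estimator of $x^\star_i$ errs when $m_i<0$. For $i\in S^\star$ we have $m_i\sim\mathcal N(\gamma/2-L,\gamma)$. Hence every estimator has $\BER\ge1-o(1)$ when $\gamma\le(2-\delta)L$, however large $n$ is.

\subsection{Sensing matrices from Gallager's ensemble}

As in~\cite{RO}, the matrix is drawn from Gallager's ensemble~\cite{Gal}. In each of $\nu$ independent rounds, $[M]$ is partitioned uniformly at random into $b=n/\nu$ labelled blocks of size $s$. The indicators of the blocks are the rows of $A$. We use the following properties.

\begin{Lemma}[Properties of the ensemble]\label{lem:matrix}
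Fix $\eta\in(0,1)$ and $c\in(0,\alpha/4]$, and let $r_0=\lfloor kM^{-c}\rfloor$. There is $C=C(\alpha,\eta,c)$ such that, if $\nu\ge C\log M$, then w.h.p.
\begin{enumerate}[label=(\roman*)]
\item $G_{ij}\le\lceil3/\alpha\rceil$ for all $i,j$;
\item $\vd^\top G\vd\ge-\eta\nu\|\vd\|_1$ for all $\vd\in\{0,\pm1\}^M$ with $\|\vd\|_1\le r_0$.
\end{enumerate}
If also $n\ge Ck\log M$, then w.h.p.
\begin{enumerate}[label=(\roman*),start=3]
\item $\vd^\top G\vd\ge-\eta\nu\|\vd\|_1$ for all $\vd\in\{0,\pm1\}^M$ with at most $2k$ negative entries;
\item $G(T,U)\le\frac{\eta\nu}4(|T|+|U|)$ for all $T\subset S^\star$ and $U\subset[M]\setminus S^\star$ with $|T|+|U|\le r_0$.
\end{enumerate}
\end{Lemma}

For the proof, see Section~\ref{app:matrix}. Properties (ii) and (iii) say that $\|A\vd\|^2\ge(1-\eta)\nu\|\vd\|^2$, a one-sided restricted isometry on sign vectors. We do not need the graph to expand on sets of size $k$. The mean number $\rho s$ of active users in a measurement may tend to infinity.

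\subsection{Guarantees for the MCMC decoder}

In each step, Glauber dynamics chooses a uniformly random coordinate and resamples it from $\mu$ given the others. Denote its state at time $t$ by $\vx^{(t)}$. Let $\tmix(\eps)$ be the least $t$ such that, for every $\vx^{(0)}$, the law of $\vx^{(t)}$ is within $\eps$ of $\mu$ in total variation.

Our starting point is a deterministic inequality. It bounds the number of errors at time $t$ without assuming that the chain has mixed.

\begin{Lemma}[Descent of the free energy]\label{lem:descent}
Let $\xs$, $\vy$ and $\eta>0$ be arbitrary. Suppose that $\vd^\top G\vd\ge-\eta\nu\|\vd\|_1$ whenever $\xs+\vd\in\{0,1\}^M$. Put
\[
\Theta=\sum_{i=1}^M\log\bigl(1+e^{4\eta\gamma-m_i}\bigr),\qquad \Lambda=\max_{\vx}H(\vx)-H(\xs).
\]
Then for every initial state and every $t\ge0$,
\[
\Expt\|\vx^{(t)}-\xs\|_1\le\frac{2\Theta+\Lambda e^{-t/(2M)}}{3\eta\gamma}.
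\]
\end{Lemma}

The proof is in Section~\ref{app:descent}. Using entropy dissipation to draw conclusions about a chain that may not have mixed is an idea developed by Liu \emph{et al.}~\cite{LMRRW}. Here we show that the dissipation is proportional to the excess free energy, which gives geometric decay. This leads to our main result.

\begin{Theorem}[Fast mixing above the recovery threshold]\label{thm:main}
For every $\alpha\in(0,1)$ and $\delta>0$ there are $C,c>0$ with the following property. Assume \eqref{eq:regime} and
\[
\nu\ge C\log M,\qquad n\ge Ck\log(M/k),\qquad \frac{\nu}{\sigma^2}\ge(2+\delta)L.
\]
Then w.h.p., for all $\eps\in(0,1)$,
\[
\tmix(\eps)\le19M\log M+CM\log(1/\eps).
\]
Moreover, w.h.p.\ over $A$, we have $\BER(\vx^{(t)})\le M^{-c}$ for all $t\ge6M\log M$ and every initialization.
\end{Theorem}

The proof, in Section~\ref{app:main}, follows the chain through three stages. First, Lemma~\ref{lem:descent} brings the number of errors below $r_0$. Next, the errors caused by interference die out, by an argument modelled on the bit-flipping analysis of Sipser and Spielman~\cite{SS}. Finally, two copies of the chain are coupled on the states that remain. Coupling after a burn-in period was used for colorings by Dyer and Frieze~\cite{DF}.

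The theorem covers posteriors that are far from a point mass. At $\gamma=(2+\delta)L$, the expected number of coordinates with $|m_i|\le1$ is $kM^{-O(\delta^2)}$. The order $M\log M$ cannot be improved. Started from the all-ones vector, the chain still has about $M^{(1+\alpha)/2}\gg k$ untouched ones after $\frac{1-\alpha}2M\log M$ steps, whereas a posterior sample has about $k$ ones.

At high noise, we can strengthen \eqref{eq:RO} by using the fact that most coordinates are very unlikely to equal one.

\begin{Theorem}[Fast mixing at high noise]\label{thm:high}
Let $M\ge3$ and $\rho\in(0,1)$. Let $A$ be any binary matrix with column weight $\nu$, row weight $s$ and $\max_{i,j}G_{ij}\le K$. If
\[
\sigma^2\ge20\,(\rho\nu s+K\log M),
\]
then with probability at least $1-1/M$ over $(\xs,\vz)$, we have $\tmix(\eps)\le\lceil2M\log(M/\eps)\rceil$ for all $\eps\in(0,1)$.
\end{Theorem}

For the proof, see Section~\ref{app:high}. With slightly larger degrees, the two theorems together remove the noise condition.

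\begin{Corollary}[Every noise level]\label{cor:all}
There is $C=C(\alpha)$ with the following property. Assume \eqref{eq:regime}, $\nu\ge C\log^2M$ and $n\ge Ck\nu\log M$. Then for any $\sigma>0$, w.h.p.\ $\tmix(\eps)\le CM\log(M/\eps)$ for all $\eps\in(0,1)$. In particular, $n=O(k\log^3M)$ measurements suffice.
\end{Corollary}

Indeed, if $\gamma\ge3L$, Theorem~\ref{thm:main} applies with $\delta=1$. Otherwise $\sigma^2>\nu/(3\log M)$. Both $\rho\nu s=k\nu^2/n$ and $\log M$ are at most $\nu/(C\log M)$, so Theorem~\ref{thm:high} applies with $K=\lceil3/\alpha\rceil$ once $C\ge60(K+1)$.

\section{Slow mixing results}\label{sec:slow}

We now show that the chain can be trapped when $k$ is too large for the number of measurements.

\begin{Theorem}[Slow mixing]\label{thm:slow}
For every $\alpha\in(0,1)$ and $\delta>0$ there are $c_1=c_1(\alpha)>0$ and $C=C(\alpha,\delta)$ with the following property. Assume \eqref{eq:regime} and $\nu\ge C\log M$.
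\begin{enumerate}[label=(\alph*)]
\item If $n\le c_1kL$ and $\gamma\ge(2+\delta)L$, then w.h.p.\ $\tmix(1/4)\ge e^{\sqrt k}$.
\item If $c_1kL\le n\le kL^{3/2}/(7\sqrt{\log\nu})$, then there is a noise level, with $\gamma=(2+o(1))L$, at which w.h.p.\ $\tmix(1/4)\ge e^{\sqrt k}$.
\end{enumerate}
\end{Theorem}

The proof, in Section~\ref{app:slow}, finds a bottleneck around the signal or around another planted vector. This use of planting is in the spirit of Achlioptas and Coja-Oghlan~\cite{AC}. For Gaussian matrices, related barriers appear in~\cite{GZ,CSZ}, and the gap between the information-theoretic and message passing thresholds is described in~\cite{RXZ}.

Part (a) and Theorem~\ref{thm:main} locate the transition between fast and slow mixing at $n=\Theta(k\log(M/k))$, for every $\gamma\ge(2+\delta)L$. Part (b) shows that the mixing time is not monotone in the noise. Take $\nu$ and $n/k$ to be large constant multiples of $\log M$. As the noise decreases, the chain is first fast by Theorem~\ref{thm:high}, then exponentially slow at some $\gamma\sim2L$, and then fast again by Theorem~\ref{thm:main}. In particular, the constant $C$ in Theorem~\ref{thm:main} must diverge as $\delta\to0$.

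Unlike \eqref{eq:RO}, our guarantees concern typical measurements, and this restriction is necessary. Take $A$ and $\sigma$ as in Theorem~\ref{thm:main}, with $n=kM^{o(1)}$, and apply part (a) to a signal of expected weight $n$ in place of $k$. The resulting Ising model has the same interactions and a different external field, and it has an exponentially narrow bottleneck. Thus no criterion that depends only on the interactions, such as those of~\cite{EKZ,MS,GSZ}, can yield Theorem~\ref{thm:main}.

\section{Conclusion and additional discussion}\label{sec:conclusion}

We have shown that the decoder of~\cite{RO} mixes in optimal time, with the optimal order of measurements, at any energy per bit a fixed factor above the minimum needed for recovery. Several questions remain.

\textbf{All noise levels.} For polylogarithmic degrees $\nu\ge C\log M$, the least number of measurements that gives fast mixing at every noise level lies between $k(\log M)^{3/2-o(1)}$ and $O(k\log^3M)$. We do not determine the exponent. For $n=\Theta(k\log M)$, our results also do not cover $1\ll\gamma<2L$, which is below the recovery threshold.

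\textbf{Constants and initialization.} Our constants are large, so the theorems do not apply at the block lengths simulated in~\cite{RO}. Theorem~\ref{thm:slow} concerns the worst initial state. The transition for the chain started at zero may occur at a different number of measurements.

\textbf{Bounded degrees.} Lemma~\ref{lem:descent} and Theorem~\ref{thm:high} place no restriction on $k$. The last two stages in the proof of Theorem~\ref{thm:main} use union bounds that need $\nu$ and $L$ to be at least of order $\log M$. Linear sparsity with bounded degrees would require a separate treatment of rare local configurations.

\appendix

\section{Omitted proofs}

Asymptotic inequalities below are meant for all sufficiently large $M$.

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

We expose the columns of $A$ one at a time. Given $j\le M/2$ columns, the blocks of a new column are independent across rounds, and
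\begin{equation}\label{eq:expose}
\text{each block has conditional probability at most }\ \frac{s}{M-j}\le\frac2b.
\end{equation}
Note that $b\ge k/\nu=M^{\alpha-o(1)}$.

\medskip\noindent\textbf{Part (i).} For $K=\lceil3/\alpha\rceil$ we have $\Pr(G_{ij}\ge K)\le(2\nu/b)^K\le M^{-3+o(1)}$. Take a union bound.

\medskip\noindent\textbf{Parts (ii) and (iii).} Let $r=\|\vd\|_1$. We must show $\|A\vd\|^2\ge(1-\eta)\nu r$. If $r>4k/\eta$ and $\vd$ has at most $2k$ negative entries, this follows from integrality:
\[
\|A\vd\|^2\ge\sum_f(A\vd)_f\ge\nu(r-4k).
\]
So fix $\vd$ with $1\le r\le4k/\eta$. Consider the model in which the $r$ columns in its support choose their blocks independently and uniformly. By \eqref{eq:expose}, their true law has density at most $(1-r/M)^{-r\nu}\le e^r$ with respect to this model.

In the independent model, let $Y$ be the contribution of one round to $\|A\vd\|^2$. Let $\xi_1,\dots,\xi_b$ be independent standard Gaussians, let $\theta>0$, and put $\phi=b^{-1}\sum_fe^{\mathrm i\sqrt\theta\xi_f}$. Apply $e^{-\theta v^2/2}=\Expt e^{\mathrm i\sqrt\theta v\xi_f}$ to each block and then average over the columns. Each column contributes $\phi$ or $\bar\phi$, so
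\[
\Expt e^{-\theta Y/2}\le\Expt|\phi|^r\le\Expt e^{-r(1-|\phi|^2)/2}=\Expt e^{-a\overline V},\qquad a=\frac r2\Bigl(1-\frac1b\Bigr).
\]
Here $\overline V$ is the average, over pairs $f\neq f'$, of $V=1-\cos(\sqrt\theta(\xi_f-\xi_{f'}))$. We have $V\ge0$, $\Expt V=1-e^{-\theta}\ge\theta-\theta^2/2$ and $\Expt V^2\le3\theta^2$. Following Hoeffding~\cite{Hoe}, write $\overline V$ as an average, over maximum matchings of $[b]$, of means of $h=\lfloor b/2\rfloor$ independent copies of $V$. Jensen's inequality and $e^{-v}\le1-v+v^2/2$ for $v\ge0$ give
\[
\log\Expt e^{-\theta Y/2}\le-a\,\Expt V+\frac{a^2}{2h}\Expt V^2
\le-\frac{\theta r}2\Bigl(1-\frac1b\Bigr)+\frac{\theta^2r}4\Bigl(1+\frac{3r}b\Bigr).
\]
Use $1/b\le\eta/2$, choose $\theta=\eta/(2+6r/b)$, and apply Markov's inequality to the $\nu$ independent rounds. In Gallager's ensemble we obtain
\[
\Pr\bigl(\|A\vd\|^2<(1-\eta)\nu r\bigr)\le\exp\Bigl(r-\frac{\eta^2r}{16(1/\nu+3r/n)}\Bigr).
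\]
For large $C$ this is at most $M^{-2r}$, both when $r\le r_0$ and when $n\ge Ck\log M$. There are at most $(2M)^r$ vectors $\vd$ of weight $r$, and a union bound finishes the proof.

\medskip\noindent\textbf{Part (iv).} Each entry of $A\xs$ is binomial with mean $\rho s\le\nu/(C\log M)$. It exceeds $\ell=3\nu/C$ with probability at most $e^{2\rho s-\ell}\le M^{-2}$. Hence w.h.p.\ $\|A\xs\|_\infty\le\ell$ and $|S^\star|\le2k$. Condition on such an $\xs$ and on the columns indexed by $S^\star$.

Fix $T,U$ with $|T|+|U|=r\le r_0$, and expose the columns in $U$. Then $G(T,U)=\sum_{i\in U}\langle\va_i,A\one_T\rangle$ is a sum of $\nu|U|$ terms in $[0,\ell]$, each with conditional mean at most $2|T|/b$. These bounds add up to at most $\nu r^2/(2b)$. The Chernoff bound gives
\[
\Pr\Bigl(G(T,U)>\frac{\eta\nu r}4\Bigr)\le\Bigl(\frac{2er}{\eta b}\Bigr)^{\eta\nu r/(4\ell)}\le\bigl(M^{-c/2}\bigr)^{\eta Cr/12}\le M^{-2r}
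\]
for large $C$. There are at most $M^r$ such pairs $(T,U)$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

By \eqref{eq:expand}, the energy cost of an error at $i$, with the other coordinates of $\vx$ fixed, is
\begin{equation}\label{eq:Delta}
\Delta_i(\vx)=m_i+\beta(1-2x_i^\star)(G\vd)_i,\qquad\text{and}\qquad
\sum_{i\in D}\Delta_i(\vx)=\sum_{i\in D}m_i+\beta\vd^\top G\vd.
\end{equation}
Let $X$ have an arbitrary law $\pi$ on the cube, and let $\mathsf S$ denote Shannon entropy. The free energy
\[
F(\pi)=\Expt[H(X)-H(\xs)]-\mathsf S(X)
\]
is convex in $\pi$ and differs from $\mathrm{KL}(\pi\|\mu)$ by a constant. Let $P_i$ resample coordinate $i$, so that the transition matrix is $P=\frac1M\sum_iP_i$. By the chain rule for relative entropy,
\[
F(\pi)-F(\pi P_i)=\Expt\bigl[-\log\mu(X_i\mid X_{\sim i})\bigr]-\mathsf S(X_i\mid X_{\sim i}),
\]
where $X_{\sim i}$ denotes the other coordinates. The quantity $-\log\mu(x_i\mid\vx_{\sim i})$ is nonnegative, and for $i\in D$ it equals $\log(1+e^{\Delta_i(\vx)})\ge\Delta_i(\vx)$. Also $\sum_i\mathsf S(X_i\mid X_{\sim i})\le\mathsf S(X)$. Put
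\[
\Phi=\Expt\sum_{i\in D}m_i-\mathsf S(X)+\Theta,\qquad Q=\beta\,\Expt[\vd^\top G\vd].
\]
Convexity and \eqref{eq:Delta} now give the first of the following relations, and \eqref{eq:expand} gives the second:
\begin{equation}\label{eq:dissip}
M\bigl(F(\pi)-F(\pi P)\bigr)\ge\Phi+Q-\Theta,\qquad F(\pi)=\Phi+\frac Q2-\Theta.
\end{equation}

Since $e^\Theta=\sum_{D\subset[M]}\prod_{i\in D}e^{4\eta\gamma-m_i}$, the Gibbs variational principle gives $\Phi\ge4\eta\gamma\Expt|D|$. By hypothesis, $Q\ge-\eta\gamma\Expt|D|\ge-\Phi/4$. Therefore $\Phi+Q\ge\frac12(\Phi+Q/2)$ and $\Phi+Q/2\ge3\eta\gamma\Expt|D|$. Substituting in \eqref{eq:dissip},
\[
F(\pi P)-\Theta\le\Bigl(1-\frac1{2M}\Bigr)\bigl(F(\pi)-\Theta\bigr),\qquad 3\eta\gamma\,\Expt|D|\le F(\pi)+\Theta.
\]
The initial free energy is at most $\Lambda$. Iterate the first inequality $t$ times and apply the second. \qed

\subsection{Three auxiliary estimates}

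\noindent\textbf{A coupling step.} Let $\varphi(v)=1/(1+e^{-v})$, so that $\varphi(v)\le\min\{1,e^v\}$ and $\varphi'(v)\le\min\{1/4,e^v\}$. We realize a step of the chain by drawing a uniform coordinate $i$ and a uniform $\zeta\in[0,1]$, and placing an error at $i$ if and only if $\zeta<\varphi(-\Delta_i(\vx))$. Two copies are coupled by using the same $(i,\zeta)$.

Suppose that the copies are at $\vx$ and $\vx'$, that $\varphi'\le w_i$ between $-\Delta_i(\vx)$ and $-\Delta_i(\vx')$ for every $i$, and that
\begin{equation}\label{eq:dob}
\max_j\ \beta\sum_iG_{ij}w_i\le\frac12.
\end{equation}
After an update of $i$, they disagree there with probability at most $\beta w_i\sum_jG_{ij}|x_j-x_j'|$. Summing over $i$, the expected Hamming distance after one step is at most $(1-\frac1{2M})\|\vx-\vx'\|_1$. The computation in~\cite{RO} corresponds to $w_i=1/4$.

\medskip\noindent\textbf{Weighted column sums.} Fix $A$ with $\max G_{ij}\le K$. Let $w_1,\dots,w_M\in[0,1]$ be random, with $\Expt\prod_{i\in S}w_i\le w^p$ for all sets $S$ of size $p$. Then for $a>0$,
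\begin{equation}\label{eq:colsum}
\Pr\Bigl(\max_j\sum_iG_{ij}w_i>Kp+a\Bigr)\le M\Bigl(\frac{w\nu s}{a}\Bigr)^p.
\end{equation}
This is the argument of~\cite{SSS}. For fixed $j$, sum $\prod_{l\le p}G_{i_lj}w_{i_l}$ over ordered $p$-tuples of distinct indices. The sum has mean at most $(w\nu s)^p$. It is at least $a^p$ if $\sum_iG_{ij}w_i>Kp+a$, because each $G_{ij}w_i$ is at most $K$. Now apply Markov's inequality.

\medskip\noindent\textbf{Moments of the margins.} For $u\in[0,1/2]$, let $\theta_i=u$ if $i\in S^\star$ and $\theta_i=1-u$ otherwise. Put $\psi=u(\gamma/2-L)-u^2\gamma/2$. Given $A$ and $\xs$, the margins are jointly Gaussian with variance $\gamma$. Their mean is $\gamma/2-L$ on $S^\star$ and $\gamma/2+L$ off $S^\star$. Hence $\Expt_{\vz}e^{-\theta_im_i}$ equals $e^{-\psi}$ on $S^\star$ and $e^{-\psi-L}$ off $S^\star$. For $i\ne j$, the covariance of $m_i$ and $m_j$ is $\beta G_{ij}$ if $x_i^\star=x_j^\star$ and $-\beta G_{ij}$ otherwise. So for $T\subset S^\star$ and $U\subset[M]\setminus S^\star$,
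\begin{equation}\label{eq:mom}
\Expt_{\vz}\prod_{i\in T\cup U}e^{-\theta_im_i}\le\exp\Bigl(-\psi|T\cup U|-L|U|+\frac\beta2G(T,T)+\frac\beta2G(U,U)\Bigr).
\end{equation}
Since $(1-\rho)e^{-L}=\rho$, averaging over $\xs$ gives, for any fixed $A$ and $S\subset[M]$,
\begin{equation}\label{eq:mom2}
\Expt_{\xs,\vz}\prod_{i\in S}e^{-\theta_im_i}\le\bigl(2\rho e^{-\psi}\bigr)^{|S|}e^{\beta G(S,S)/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose
\begin{equation}\label{eq:const}
u=\frac{\delta}{4+2\delta},\qquad \eta=\frac{u^2}{16},\qquad c=\min\Bigl\{\frac\alpha4,\ \eta(1-\alpha)\Bigr\},\qquad K=\Bigl\lceil\frac3\alpha\Bigr\rceil,
\end{equation}
and let $r_0=\lfloor kM^{-c}\rfloor$. The hypothesis $\gamma\ge(2+\delta)L$ gives $\gamma/2-L\ge u\gamma$, hence $\psi\ge8\eta\gamma$. It also gives $e^{-\eta\gamma}\le M^{-c}$.

\medskip\noindent\textbf{Typical instances.} For $\theta\in(0,1]$ we have $\log(1+e^v)\le\theta^{-1}e^{\theta v}$. Thus \eqref{eq:mom2} and Markov's inequality yield, for any $A$,
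\begin{equation}\label{eq:Theta}
\Expt\,\Theta\le\frac{2k}ue^{-4\eta\gamma},\qquad\text{and w.h.p.}\quad\Theta\le ke^{-3\eta\gamma}\le kM^{-3c}.
\end{equation}
By \eqref{eq:expand}, $\Lambda\le\sum_i|m_i|+\gamma M^2/2$. As $\Expt|m_i|\le2\gamma$, we get $\Expt\Lambda\le\gamma M^2$, and w.h.p.\ $\Lambda\le\gamma M^3$.

Let $q_i=\min\{1,e^{4\eta\gamma-m_i}\}$, so that $q_i\le e^{4\eta\gamma-\theta_im_i}$ and $\sum_iq_i\le2\Theta$. Let $p=\lceil1/c\rceil$, and fix $A$ satisfying Lemma~\ref{lem:matrix}(i). If $|S|=p$, then $\beta G(S,S)/2\le\gamma Kp^2/\nu\le\eta\gamma p$. By \eqref{eq:mom2}, $\Expt\prod_{i\in S}q_i\le w^p$ with $w=2\rho e^{-3\eta\gamma}$. Since $\rho\nu s\le\nu^2$, we have $w\nu s\le M^{-2c}$. Now \eqref{eq:colsum} with $a=1$ shows that w.h.p.
\begin{equation}\label{eq:K1}
\max_j\sum_iG_{ij}q_i\le K_1:=Kp+1.
\end{equation}
It follows that \eqref{eq:dob} holds with $w_i=q_i$. This is immediate if $\beta\le1/(2K_1)$. Otherwise $\eta\gamma\ge\eta\nu/(2K_1)\ge\log M$ for large $C$, and then $\beta\sum_iG_{ij}q_i\le2\gamma\Theta\le2\gamma e^{-2\eta\gamma}=o(1)$.

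Fix an instance $(A,\xs,\vz)$ that satisfies these bounds, all of Lemma~\ref{lem:matrix}, and $|S^\star|\le2k$. In the three stages below, probabilities refer only to the chain, which starts from an arbitrary state. Let $t_0=\lceil6M\log M\rceil$, and let $D_t$ be the set of errors at time $t$.

\medskip\noindent\textbf{Stage 1: descent.} By Lemma~\ref{lem:matrix}(iii), Lemma~\ref{lem:descent} applies. Since $\gamma\to\infty$ and $3c<\alpha$,
\begin{equation}\label{eq:stage1}
\Expt|D_{t_0}|\le\frac{2kM^{-3c}+\gamma}{3\eta\gamma}\le kM^{-3c}.
\end{equation}

\noindent\textbf{Stage 2: removing the errors caused by interference.} Call a set $W$ \emph{spread} if $G(\{j\},W)\le2\eta\nu$ for all $j$. For $t\ge t_0$, let $W_t$ consist of the coordinates $i$ that were updated between times $t_0$ and $t$ and whose latest update had $\zeta<q_i$. Given the sequence of updated coordinates, the events $\{i\in W_t\}$ are independent, with probabilities at most $q_i$. By \eqref{eq:K1},
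\[
\Expt e^{G(\{j\},W_t)/K}\le e^{2K_1/K},\qquad\text{so}\qquad
\Pr\bigl(G(\{j\},W_t)>2\eta\nu\bigr)\le e^{2(K_1-\eta\nu)/K}\le M^{-4}
\]
for large $C$. Hence, with probability at least $1-1/M$, the set $W_t$ is spread for all $t\in[t_0,3t_0]$.

We show that $B_t=D_t\setminus W_t$ becomes empty. For a set $B$, define
\[
N(B)=\Bigl\{i:\ \sum_{j\in B:\,x_j^\star\ne x_i^\star}G_{ij}>2\eta\nu\Bigr\}.
\]
By \eqref{eq:Delta}, an error at $j$ lowers $\Delta_i$ only if $x_j^\star\ne x_i^\star$, and then by $\beta G_{ij}$. If $W_t$ is spread and $i\notin N(B_t)$, it follows that $\Delta_i(\vx^{(t)})\ge m_i-4\eta\gamma$, so $\varphi(-\Delta_i(\vx^{(t)}))\le q_i$. An update of such an $i$ therefore leaves it outside $B_{t+1}$.

Next, $|N(B)|\le|B|/2$ whenever $|B|\le r_0/2$. This is clear for $B=\emptyset$. If it fails for another $B$, choose $N'\subset N(B)$ with $|B|/2<|N'|\le|B|$. Split $B\cup N'$ into $T\subset S^\star$ and $U\subset[M]\setminus S^\star$. Then
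\[
2G(T,U)>2\eta\nu|N'|>\eta\nu|B|\ge\frac{\eta\nu}2(|T|+|U|),
\]
contrary to Lemma~\ref{lem:matrix}(iv).

Let $\tau$ be the first $t\ge t_0$ at which $W_t$ is not spread or $|B_t|>r_0/2$. Let $\mathcal F_t$ be the history up to time $t$. Only the updated coordinate can enter or leave $B_t$, so on $\{t<\tau\}$,
\[
\Expt\bigl[|B_{t+1}|\,\big|\,\mathcal F_t\bigr]\le|B_t|-\frac{|B_t|}M+\frac{|N(B_t)|}M\le\Bigl(1-\frac1{2M}\Bigr)|B_t|.
\]
The maximal inequality for the supermartingale $|B_{t\wedge\tau}|$, together with \eqref{eq:stage1}, gives
\[
\Pr(\tau\le3t_0)\le\frac1M+\frac{2kM^{-3c}}{r_0}=O(M^{-2c}).
\]
Also $\Pr(\tau>2t_0,\ B_{2t_0}\ne\emptyset)\le Me^{-t_0/(2M)}\le M^{-2}$. Once $B_t$ is empty, it stays empty until time $\tau$. Therefore, with probability $1-O(M^{-2c})$, the set $D_t\subset W_t$ is spread for all $t\in[2t_0,3t_0]$.

\medskip\noindent\textbf{Stage 3: coupling.} Run two coupled copies from arbitrary states. If a state has a spread error set, then $\Delta_i\ge m_i-2\eta\gamma$ for all $i$. While both error sets are spread, the coupling step therefore applies with $w_i=q_i$. For $t\ge2t_0$, let $Z_t$ be the Hamming distance between the copies, multiplied by the indicator that both error sets were spread at all times in $[2t_0,t)$. Then $\Expt Z_{t+1}\le(1-\frac1{2M})\Expt Z_t$, so $\Expt Z_{3t_0}\le M^{-2}$.

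By Stage 2, the copies differ at time $3t_0$ with probability $O(M^{-2c})\le M^{-c}$. This holds for all pairs of initial states, so we may repeat the coupling to obtain
\[
\tmix(\eps)\le3t_0\Bigl\lceil\frac{\log(1/\eps)}{c\log M}\Bigr\rceil\le19M\log M+\frac{19}cM\log(1/\eps).
\]

\noindent\textbf{The bit error rate.} Fix $A$ satisfying Lemma~\ref{lem:matrix}(iii). Lemma~\ref{lem:descent} applies unless $|S^\star|>2k$, which has probability at most $e^{-k/3}$. For $t\ge6M\log M$, averaging over $(\xs,\vz)$ and using \eqref{eq:Theta} gives
\[
k\cdot\BER(\vx^{(t)})\le\frac{2\Expt\Theta+M^{-3}\Expt\Lambda}{3\eta\gamma}+Me^{-k/3}\le kM^{-c}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

For $i\notin S^\star$ and every $\vx$, \eqref{eq:Delta} gives $-\Delta_i(\vx)\le-m_i+\beta G(\{i\},S^\star)$. The derivative bound in the coupling step thus holds for all pairs of states with
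\[
w_i=\min\bigl\{1/4,\ e^{-m_i+\beta G(\{i\},S^\star)}\bigr\}\quad(i\notin S^\star),\qquad w_i=1/4\quad(i\in S^\star).
\]
It suffices to verify \eqref{eq:dob}, for then two copies differ at time $t$ with probability at most $Me^{-t/(2M)}$.

Let $p=\lceil2\log M\rceil\le3\log M$. By hypothesis, $\beta Kp\le3/20$ and $\beta\rho\nu s\le1/20$. Fix $S$ of size $p$ and put $U=S\setminus S^\star$. By \eqref{eq:mom} with $u=0$ and $T=\emptyset$,
\[
\Expt_{\vz}\prod_{i\in S}w_i\le e^{-L|U|+\beta G(U,U)/2+\beta G(U,S^\star)}\le e^{-L|U|+\beta G(S,S)/2+\beta G(S,S^\star\setminus S)}.
\]
Average over $\xs$. Since $\beta G(\{j\},S)\le1$ for every $j$,
\[
\Expt\prod_{i\in S}w_i\le(2\rho)^pe^{\beta Kp^2/2}\prod_{j\notin S}\bigl(1+2\rho\beta G(\{j\},S)\bigr)\le\bigl(2\rho\,e^{\beta Kp/2+2\beta\rho\nu s}\bigr)^p\le(3\rho)^p.
\]
Apply \eqref{eq:colsum} with $a=9\rho\nu s$. Except with probability $M3^{-p}\le1/M$, every sum $\sum_iG_{ij}w_i$ is at most $3K\log M+9\rho\nu s\le\sigma^2/2$. \qed

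\subsection{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Let $\Ball(\vx,r)$ and $\Sph(\vx,r)$ be the Hamming ball and sphere. We use the bottleneck bound~\cite[Theorem 7.4]{LP}: if a set has stationary mass at most $1/2$, and the chain started from $\mu$ conditioned on that set leaves it in one step with probability $\chi$, then $\tmix(1/4)\ge1/(4\chi)$. A ball can be left only from its boundary sphere. It therefore suffices to find $\vx$ and $r\ge k^{2/3}$ such that
\begin{equation}\label{eq:trap}
\mu(\Sph(\vx,r))\le e^{-r}\mu(\vx),\qquad \mu(\Ball(\vx,r))\le\frac12.
\end{equation}

\noindent\textbf{The posterior mass of the signal.} We first show that, for $n\le k\log^2M$,
\begin{equation}\label{eq:info}
\frac n2\log\Bigl(1+\frac{\gamma k}n\Bigr)\le kL\quad\Longrightarrow\quad\mu(\xs)\le e^{-k/2}\ \text{ w.h.p.}
\end{equation}
Fix $A$ and put $\kappa=\rho s=k\nu/n\le\nu$. Let $g$ be the density of $\vy$, and let $g_0$ be that of $\mathcal N(\kappa\one,(\sigma^2+\kappa)I)$. Since $\Expt[g_0(\vy)/g(\vy)]=1$, w.h.p.\ $g(\vy)\ge g_0(\vy)/k$. Bayes' rule then gives
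\begin{equation}\label{eq:bayes}
\log\mu(\xs)\le-L|S^\star|+M\log(1-\rho)+\frac n2\log\Bigl(1+\frac{\gamma k}n\Bigr)+\frac{\|\vy-\kappa\one\|^2}{2(\sigma^2+\kappa)}-\frac{\|\vz\|^2}2+\log k.
\end{equation}
W.h.p.\ the first two terms add up to at most $-kL-k+o(k)$, and $\|\vz\|^2=n+o(k)$. Write $\vy-\kappa\one=\bm\xi+\sigma\vz$, where $\bm\xi=A(\xs-\rho\one)$. Expanding $\|\bm\xi\|^2$ in the independent centered variables $x_i^\star-\rho$ gives
\[
\Expt\|\bm\xi\|^2\le n\kappa,\qquad \mathrm{Var}\,\|\bm\xi\|^2\le\nu^2k+2\rho^2\sum_{i,j}G_{ij}^2\le\nu^2k(1+2\kappa).
\]
So $\|\bm\xi\|^2/\kappa$ has standard deviation at most $n\sqrt{(1+2\kappa)/k}=o(k)$. Moreover, $\Expt(\sigma\langle\bm\xi,\vz\rangle)^2\le n(\sigma^2+\kappa)^2$. By Chebyshev's inequality, w.h.p.\ $\|\vy-\kappa\one\|^2/(\sigma^2+\kappa)\le n+o(k)$. Under the hypothesis of \eqref{eq:info}, the right side of \eqref{eq:bayes} is thus at most $-k+o(k)$.

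\medskip\noindent\textbf{Part (a), moderate noise.} We may assume $\delta\le1$. Use the constants \eqref{eq:const}, and put $\gamma_0=256\log M$. Choose $c_1=c_1(\alpha)\le1$ so that the hypothesis of \eqref{eq:info} holds whenever $n\le c_1kL$ and $\gamma\le\gamma_0$. This is possible because $\gamma_0/L$ is bounded and $n\log(1+\gamma_0k/n)$ increases with $n$.

Suppose first that $\gamma\le\gamma_0$. By \eqref{eq:expand} and Lemma~\ref{lem:matrix}(ii), every $\vx$ with $|D|\le r_0$ satisfies
\[
\frac{\mu(\vx)}{\mu(\xs)}\le e^{-3\eta\gamma|D|}\prod_{i\in D}e^{4\eta\gamma-m_i}.
\]
Summing, $\mu(\Sph(\xs,r_0))\le e^{\Theta-3\eta\gamma r_0}\mu(\xs)$ and $\mu(\Ball(\xs,r_0))\le e^\Theta\mu(\xs)$. The bound \eqref{eq:Theta} holds for any $n$, so w.h.p.\ $\Theta\le r_0$. With \eqref{eq:info}, this gives \eqref{eq:trap} for $(\xs,r_0)$, and in fact $\mu(\Ball(\xs,r_0))=o(1)$.

\medskip\noindent\textbf{Part (a), low noise.} Suppose that $\gamma>\gamma_0$, and let $\sigma_0^2=\nu/\gamma_0$. Add independent Gaussian noise to $\vy$ to obtain measurements $\vy'$ with noise level $\sigma_0$. Draw $\vx'$ from the posterior given $(A,\vy')$. By the previous case, w.h.p.\ $\|\vx'-\xs\|_1>r_0$.

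The triples $(A,\vx',\vy')$ and $(A,\xs,\vy')$ have the same law. Hence, given $A$, each of $\vy-A\xs$, $\vy'-A\vx'$ and $\vy'-\vy$ is centered white Gaussian noise of variance at most $\sigma_0^2$. W.h.p.\ all their inner products with the columns are at most $2\sigma_0\sqrt{\nu\log M}=\nu/8$ in absolute value. So $|\langle\va_i,\vy-A\vx\rangle|\le\nu/4$ for all $i$ and both $\vx\in\{\xs,\vx'\}$.

Let $r=\lfloor r_0/2\rfloor$. Apply \eqref{eq:expand} centered at either of these two vectors, together with Lemma~\ref{lem:matrix}(ii). On the sphere of radius $r$, the energy exceeds that of the center by at least
\[
r\Bigl(\frac\gamma4-L-\frac{\eta\gamma}2\Bigr)\ge\frac{r\gamma}8\ge2r\log M.
\]
The sphere has at most $M^r$ points, so both centers satisfy the first condition in \eqref{eq:trap}. The two balls are disjoint, so one of them satisfies the second.

\medskip\noindent\textbf{Part (b).} Now take
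\[
u=\sqrt{\frac{7\log\nu}L}=o(1),\qquad \gamma=\frac{2L}{1-2u},\qquad r=\Bigl\lfloor\frac k{\nu^4}\Bigr\rfloor,\qquad v=\frac{\gamma k}n=\beta\kappa.
\]
Then $\psi=u^2\gamma/2\ge7\log\nu$, and $\beta\le1$ if $C\ge3$. The assumptions on $n$ give $5u\le v\le3/c_1$. Since $\log(1+v)\le v/\sqrt{1+v}$,
\[
\frac n2\log(1+v)\le\frac{\gamma k}{2\sqrt{1+5u}}\le\frac{\gamma k}2(1-2u)=kL.
\]
By \eqref{eq:info}, w.h.p.\ $\mu(\xs)\le e^{-k/2}$.

Let $\Theta_0=\sum_i\max\{-m_i,0\}$. Each term is at most $u^{-1}e^{-\theta_im_i}$, so \eqref{eq:mom2} gives $\Expt\Theta_0\le2k\nu^{-7}/u=o(r)$. Hence w.h.p.\ $\Theta_0\le r$. By \eqref{eq:expand},
\[
\frac{\mu(\vx)}{\mu(\xs)}\le e^{\Theta_0}Y_D,\qquad Y_D=\exp\Bigl(-\sum_{i\in D}\theta_im_i-\frac\beta2\vd^\top G\vd\Bigr).
\]
With $T=D\cap S^\star$ and $U=D\setminus S^\star$, we have $\vd^\top G\vd=G(T,T)+G(U,U)-2G(T,U)$. Thus \eqref{eq:mom} gives
\begin{equation}\label{eq:YD}
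\Expt_{\vz}Y_D\le\nu^{-7|D|}e^{-L|U|+\beta G(T,U)}.
\end{equation}

We average the last factor over the columns in $U$. Let $\ell_f=(A\xs)_f$, which is binomial with mean $\kappa$, and let $\Gamma=\sum_f\ell_fe^{2\beta\ell_f}$. Since $\beta\le1$ and $\beta\kappa=O(1)$,
\[
\Expt\Gamma\le\nu k\exp\bigl(2\beta+\kappa(e^{2\beta}-1)\bigr)=O(\nu k).
\]
So w.h.p.\ $\Gamma\le\nu^2k$ and $|S^\star|\le2k$. Condition on such an $\xs$ and on the columns indexed by $S^\star$. For $|T|\le r$, put $h_f=(A\one_T)_f\le\ell_f$. The Cauchy--Schwarz inequality gives
\[
\frac2b\sum_f(e^{\beta h_f}-1)\le\frac{2\beta}b\sum_fh_fe^{\beta h_f}\le\frac{2\beta}b\sqrt{\nu r\Gamma}\le\frac{2v}{\sqrt\nu}\le1.
\]
By \eqref{eq:expose}, each newly exposed column in $U$ therefore has $\Expt e^{\beta\langle\va_i,A\one_T\rangle}\le e$, conditionally on the earlier ones. Hence $\Expt e^{\beta G(T,U)}\le e^{|U|}$ when $|D|\le r$. With \eqref{eq:YD}, for every $j\le r$,
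\[
\Expt\sum_{|D|=j}Y_D\le\frac{\bigl(\nu^{-7}(2k+eMe^{-L})\bigr)^j}{j!}\le\frac{(5k\nu^{-7})^j}{j!}.
\]
As $5k\nu^{-7}=o(r)$, Markov's inequality shows that w.h.p.\ $\sum_{|D|\le r}Y_D\le e^r$ and $\sum_{|D|=r}Y_D\le e^{-2r}$. Consequently $\mu(\Sph(\xs,r))\le e^{-r}\mu(\xs)$ and $\mu(\Ball(\xs,r))\le e^{2r-k/2}=o(1)$, which is \eqref{eq:trap}. \qed

\end{document}
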